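# Non-parametric Approximate Dynamic Programming without Idealized Samples: A Sharp Stability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dimension-independent guarantee of Bhat, Farias and Moallemi for kernel-based approximate dynamic programming requires states sampled under an optimal policy. This paper identifies when such samples are needed in smooth stochastic control with nonlinear dynamics and nonconvex costs. Let $\alpha$ be the discount factor. Let $L$ be the factor by which one step of the optimal closed loop can stretch distances when actions carry a bounded extra price. If $\alpha L<1$, a kernel method that simulates only its own greedy policy competes with the globally optimal policy in polynomial time. Its loss is controlled by the squared approximation error plus a dimension-independent $O(1/N)$ term. If $\alpha L$ may exceed $1$ by any fixed amount, every algorithm needs exponentially many queries, even when the cost-to-go function is represented exactly. Over a finite horizon, and with one more derivative, no contraction is needed: it suffices that optimal trajectories have polynomially bounded sensitivity to their initial state.

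## 1. Introduction

A stochastic control problem is solved once its optimal cost-to-go function $J^*$ is known. In high dimension $J^*$ cannot be tabulated, and approximate dynamic programming (ADP) searches for a surrogate in a prescribed architecture. Bhat et al. (2012) took the architecture to be a ball in a reproducing kernel Hilbert space. Their guarantee has two attractive features:

- Only the single function $J^*$ has to be well approximated.
- The sampling effort depends on the norm of the approximation, and not on the dimension of the architecture.

In exchange, states must be drawn from the occupancy distribution of an optimal policy, which is the object one set out to compute. Those authors single this out as their one serious idealization. Their bound also concerns the fitted function rather than the policy it induces. One would like to keep both features, drop the idealized samples, and bound the cost of the policy. Earlier work achieves parts of this.

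**Linear programming methods.** Idealized sampling goes back to de Farias and Van Roy (2004) and Desai et al. (2012). It has been traded for a covering condition on the features (Lakshminarayanan et al., 2018) and for a concentrability condition on the sampler (Fathi and Lee, 2026). In both cases the user must still supply the right states.

**Closed architectures.** Fitted value iteration (Munos and Szepesvári, 2008) and kernel reinforcement learning (Yang et al., 2020; Vakili and Olkhovskaya, 2023) ask the architecture to represent the Bellman updates of many functions. Their bounds also involve concentrability or an effective dimension, either of which can be exponential in the state dimension (Long and Han, 2023).

**Realizability alone.** Suppose only that $J^*$ lies in a finite-dimensional span. With a fixed number of actions, polynomially many queries suffice (Weisz et al., 2021), but the computation is hard (Kane et al., 2022). With more actions the query complexity is exponential (Weisz et al., 2022). Positive results add an action gap (Li et al., 2021) or entropy regularization (Foster et al., 2025) and pay for the dimension of the architecture, or they add a coverability condition (Mhammedi et al., 2024).

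**Value-gradient methods.** Dual heuristic programming (Werbos, 1992) fits $\nabla J^*$ along simulated trajectories; see also Yang and Boyd (2023). A successful fit implies local optimality, but the iteration can diverge under a greedy policy (Fairbank and Alonso, 2011, 2012). Bensoussan et al. (2023) prove convergence of an exact value-gradient iteration when the discount rate is large.

We show that, for smooth problems, the need for idealized samples is governed by how fast optimally controlled trajectories separate. Our contributions are the following:

- **A policy guarantee with no sampling assumption.** When $\alpha L<1$, a kernel form of dual heuristic programming satisfies a dimension-independent oracle inequality against the globally optimal policy (Theorem 1). It needs no exploration, coverage, closure of the architecture, or convexity in the state.
- **A matching lower bound.** The constant $1$ cannot be raised, for any algorithm and any discount factor (Theorem 2).
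- **A guarantee without contraction.** Over a finite horizon, a second procedure runs in time polynomial in the sensitivity of optimal trajectories (Theorem 3). Transient growth is allowed, and no contracting metric has to be known.

Several ingredients are borrowed. The on-policy change of measure is from Tsitsiklis and Van Roy (1997), and the least-mean-squares potential is from Cesa-Bianchi et al. (1996). Conditions of the form $\alpha L<1$ are classical for Lipschitz continuity of value functions (Hinderer, 2005). Our sensitivity is a form of incremental stability (Angeli, 2002). Stability has been used to analyze learning from demonstrations (Pfrommer et al., 2022) and to obtain fast statistical rates (Duan and Wainwright, 2024). Here it makes demonstrations unnecessary.

Section 2 gives the model and the procedure. Sections 3, 4 and 5 prove the three theorems. Section 6 verifies the stability condition for a class of nonlinear networks, and Section 7 concludes.

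## 2. Formulation

### 2.1. Preliminaries

States lie in an open convex set $\mathcal X\subseteq\mathbb R^n$ and actions in a compact convex set $\mathcal U\subset\mathbb R^m$. We write $|\cdot|$ for the Euclidean norm. With i.i.d. noise $\omega_t$ of arbitrary law, the state evolves as

$$x_{t+1}=F(x_t,u_t,\omega_t)\triangleq f(x_t,\omega_t)+B(\omega_t)u_t\in\mathcal X,\qquad x_0\sim\nu .$$

The stage cost is $g(x,u)$ and the discount factor is $\alpha\in(0,1)$. An algorithm may sample $\nu$ and $\omega$, and may evaluate $g$, $f$, $B$ and their first derivatives.

Let $J^\mu$ be the cost-to-go of a possibly randomized policy $\mu$, and let $Q^*(x,u)\triangleq g(x,u)+\alpha\mathsf E J^*(F(x,u,\omega))$. By telescoping, the loss of $\mu$ is

$$\mathcal L(\mu)\triangleq\int (J^\mu-J^*)\,d\nu=\sum_{t\ge0}\alpha^t\,\mathsf E_\mu\big[Q^*(x_t,u_t)-J^*(x_t)\big].\tag{1}$$

**Assumption 1.** There are constants $\Lambda\ge1$ and $b,\rho,\bar g>0$ such that:

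1. The quantities $|g|$, $|\nabla g|$ and $\operatorname{diam}\mathcal U$ are at most $\bar g$, and $\nabla g$ is $\Lambda$-Lipschitz. Each $f(\cdot,\omega)$ is continuously differentiable with $\|\nabla_xf\|\le\Lambda$, and $\|B\|\le b$.
2. $J^*$ is differentiable, $|\nabla J^*|\le\Lambda$, and $\nabla J^*$ is $\Lambda$-Lipschitz.
3. $Q^*(x,\cdot)$ is $\rho$-strongly convex on $\mathcal U$ for every $x$.

The third condition concerns one action at a time. Given the first two, it holds whenever $g(x,\cdot)$ is $(\rho+b^2\Lambda)$-strongly convex. Nothing is assumed convex in the state.

Note that $\nabla_xQ^*$ is $(\Lambda+b\Lambda^2)$-Lipschitz in $u$, and $\nabla_uQ^*$ is Lipschitz in $x$ with the same constant. Set

$$G\triangleq1+(\Lambda+b\Lambda^2)/\rho .$$

### 2.2. Tilted Policies

Suppose the current action is charged an extra price $\theta\in\mathbb R^m$. The optimal response and the resulting closed loop are

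$$\mu^\theta(x)\triangleq\operatorname*{argmin}_{u\in\mathcal U}\;Q^*(x,u)+\theta^\top u,\qquad F^\theta(x,\omega)\triangleq F(x,\mu^\theta(x),\omega).$$

Thus $\mu^0$ is the optimal policy. Strong convexity gives

$$|\mu^\theta(x)-\mu^{\theta'}(y)|\le|\theta-\theta'|/\rho+G|x-y|.\tag{2}$$

Define the *expansion factor* $L(\Theta)$ as the least $L\ge1$ such that

$$\mathsf E\,|F^\theta(x,\omega)-F^\theta(y,\omega)|^2\le L^2|x-y|^2\qquad\text{for all }x,y\in\mathcal X,\ |\theta|\le\Theta.\tag{3}$$

This condition concerns the optimal feedback only. The policies tried by the algorithm need not be stable, or even continuous.

### 2.3. Kernels

Let $\Phi:\mathcal X\to\mathcal H$ be the feature map of a kernel $\mathsf k$, and let $J_{\mathbf z}(x)\triangleq\langle\mathbf z,\Phi(x)\rangle$. We assume that the derivative $D\Phi(x):\mathbb R^n\to\mathcal H$ has operator norm at most $K$ and is $K'$-Lipschitz in $x$. Then $\nabla J_{\mathbf z}(x)=D\Phi(x)^*\mathbf z$. For the Gaussian kernel $\exp(-|x-y|^2/h)$, one has $K^2=2/h$ and $K'^2=12/h^2$ in every dimension.

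Weights are confined to the ball $\|\mathbf z\|\le C$, and $\Pi_C$ is the projection onto it. Throughout,

$$\Theta\triangleq b(KC+\Lambda),\qquad L\triangleq L(\Theta).$$

Every weight vector we compute is a finite sum $\sum_jD\Phi(x_j)c_j$. All operations therefore reduce to evaluating derivatives of $\mathsf k$.

### 2.4. Overall Procedure

Let $Q_{\mathbf z}(x,u)\triangleq g(x,u)+\alpha\mathsf EJ_{\mathbf z}(F(x,u,\omega))$. This function may be nonconvex in $u$, so we ask only for an approximately stationary action.

A *greedy step* at $x$ with tolerance $\epsilon$ uses fresh randomness and returns an action $u\in\mathcal U$ and a target $\tau\in\mathbb R^n$ such that

$$\big(\nabla_uQ_{\mathbf z}(x,u)+\zeta\big)^\top(u'-u)\ge0\quad\forall u'\in\mathcal U,\qquad\tau=\nabla_xQ_{\mathbf z}(x,u)+\zeta'.\tag{4}$$

Here the error $\chi\triangleq|\zeta|+|\zeta'|$ satisfies $\mathsf E\chi^2\le\epsilon^2$. Appendix A implements this step in polynomial time. The *greedy policy* $\mu_{\mathbf z}$ takes a greedy step at every state.

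Given $\gamma\in(0,1)$ and $N$, set $\mathbf z_1=0$. For $i=1,\dots,N$:

1. Draw $t$ with $\mathsf P(t=j)=(1-\gamma)\gamma^j$, $j\ge0$. Run $\mu_{\mathbf z_i}$ from $\nu$ for $t$ periods, reaching a state $x$.
2. Take a greedy step at $x$ to obtain a target $\tau$.
3. Set
$$\mathbf z_{i+1}=\Pi_C\Big[\mathbf z_i-\frac1{2K^2}D\Phi(x)\big(\nabla J_{\mathbf z_i}(x)-\tau\big)\Big].$$

Return $\hat{\mathbf z}$ chosen uniformly from $\mathbf z_1,\dots,\mathbf z_N$. The expected number of greedy steps is $N/(1-\gamma)$.

## 3. Approximation Guarantees

### 3.1. Overview

The error in a Bellman update of *values* depends on errors at the successors of the optimal action. This is why samples from the optimal policy appear in earlier guarantees.

Gradients behave differently. A gradient error at the successors of the *chosen* action affects that action exactly as a price $\theta$ would. By the symmetry of mixed partial derivatives, the response of the target to a price equals the response of the optimal action to the state. The optimal policy therefore determines how much an error is amplified, but the error itself is measured only at states the algorithm visits.

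### 3.2. The Approximation Guarantee

**Theorem 1.** *Suppose Assumption 1 holds and $\alpha L\le\gamma<1$. Then*

$$\mathsf E\,\mathcal L(\mu_{\hat{\mathbf z}})\le\frac{4b^2}{\rho(1-\gamma)^2}\inf_{\|\mathbf z\|\le C}\left\{\sup_x|\nabla J^*(x)-\nabla J_{\mathbf z}(x)|^2+\frac{K^2\|\mathbf z\|^2}{N}\right\}+\frac{(1+6b^2G^2)\,\epsilon^2}{\rho(1-\gamma)^3}.$$

We comment on four aspects of this bound.

1. *Policy performance.* The comparison is with the optimum over all policies. The bound involves no likelihood ratio, dimension or eigenvalue decay. The last term is made negligible by solving the greedy step accurately.
2. *Non-parametric adaptation.* The procedure balances approximation error against norm without knowing either. If $\alpha L(\infty)<1$, one may take $C=\Lambda\sqrt N/K$, and the constraint in the infimum becomes redundant. The loss then tends to zero as $N\to\infty$ and $\epsilon\to0$, whenever $\nabla J^*$ is a uniform limit of gradients from the architecture.
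3. *Error in values.* A function $h$ on $\mathbb R^n$ with $\beta$-Lipschitz gradient satisfies $|\nabla h|^2\le4\beta\|h\|_\infty$. So when $\mathcal X=\mathbb R^n$, the approximation term is at most $4(\Lambda+K'\|\mathbf z\|)\|J^*-J_{\mathbf z}\|_\infty$.
4. *Stability versus concentrability.* Suppose the optimal closed loop is $x\mapsto x/2$ and $\nu$ is uniform on a centered ball. After $t$ periods the state has density $2^{nt}$ relative to $\nu$ on its support. Strong stabilization is thus costly for bounds based on likelihood ratios, while it only helps in (3).

### 3.3. Proof of Theorem 1

We first make the overview precise.

**Lemma 1.** *Let $\|\mathbf z\|\le C$ and $e\triangleq\nabla J_{\mathbf z}-\nabla J^*$. Fix the output $(u,\tau)$ of a greedy step at $x$. With expectations over $\omega$ only, define*

$$a(\omega)\triangleq\alpha\,e(F(x,u,\omega)),\qquad\theta\triangleq\mathsf E[B^\top a],\qquad\psi(y)\triangleq\int_0^1\mathsf E\big[a(\omega)^\top F^{s\theta}(y,\omega)\big]\,ds .$$

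*Then $|\theta|\le\Theta$, the function $\psi$ is differentiable, and*

(a) $Q^*(x,u)-J^*(x)\le(|\theta|+\chi)^2/(2\rho)$;

(b) $|\tau-\nabla J^*(x)-\nabla\psi(x)|\le G\chi$;

(c) $|\tau-\nabla J^*(x)|\le G\big(|\nabla Q_{\mathbf z}(x,u)-\nabla Q^*(x,u)|+\chi\big)$.

**Proof.** The bound on $\theta$ follows from $|e|\le KC+\Lambda$. By the chain rule, at the point $(x,u)$,

$$\nabla_uQ_{\mathbf z}=\nabla_uQ^*+\theta,\qquad\nabla_xQ_{\mathbf z}=\nabla_xQ^*+\mathsf E[\nabla_xf^\top a].\tag{5}$$

So (4) is the optimality condition for the convex function $Q^*(x,\cdot)$ with price $\theta+\zeta$. That is, $u=\mu^{\theta+\zeta}(x)$. Writing $u^*=\mu^0(x)$, strong convexity gives

$$Q^*(x,u)-Q^*(x,u^*)\le(\theta+\zeta)^\top(u^*-u)-\frac\rho2|u^*-u|^2\le\frac{|\theta+\zeta|^2}{2\rho},$$

which proves (a).

Let $V(y,p)\triangleq\min_{u'\in\mathcal U}Q^*(y,u')+p^\top u'$. The minimizer is unique and $\mathcal U$ is compact. By the envelope theorem, $V$ is continuously differentiable, with

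$$\nabla_pV=\mu^p(y),\qquad\nabla_yV=\nabla_xQ^*(y,\mu^p(y)).$$

Integrating the first identity from $p=0$ to $p=\theta$ gives

$$\psi(y)=\mathsf E[a^\top f(y,\omega)]+\int_0^1\theta^\top\mu^{s\theta}(y)\,ds=\mathsf E[a^\top f(y,\omega)]+V(y,\theta)-J^*(y).$$

Hence $\psi$ is differentiable. The second identity and (5) yield

$$\tau-\nabla J^*(x)-\nabla\psi(x)=\zeta'+\nabla_xQ^*(x,\mu^{\theta+\zeta}(x))-\nabla_xQ^*(x,\mu^\theta(x)).$$

By (2), the right side has norm at most $|\zeta'|+(G-1)|\zeta|$. This proves (b).

Finally, $\nabla J^*(x)=\nabla_xQ^*(x,u^*)$ and $|u-u^*|\le|\theta+\zeta|/\rho$. Therefore

$$|\tau-\nabla J^*(x)|\le|\zeta'|+|\nabla_xQ_{\mathbf z}-\nabla_xQ^*|+(G-1)|\theta+\zeta|,$$

and (c) follows from (5). ■

**Proof of Theorem 1.** Condition on $\mathbf z_i$, and write $e=\nabla J_{\mathbf z_i}-\nabla J^*$. Let $P$ be the transition kernel of $\mu_{\mathbf z_i}$, let $\pi$ be the law of the sampled state $x$, and put $\mathcal E_i\triangleq\int|e|^2d\pi$.

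*The target is more accurate than the prediction.* Let $d\triangleq\tau-\nabla J^*(x)$. By (3) and the Cauchy–Schwarz inequality, $\psi$ is Lipschitz with constant $L(\mathsf E|a|^2)^{1/2}$. Lemma 1(b) therefore gives

$$|d|\le\alpha L\big(\mathsf E_\omega|e(F(x,u,\omega))|^2\big)^{1/2}+G\chi .$$

The successor $F(x,u,\omega)$ has law $\pi P$. Since $\pi=(1-\gamma)\nu+\gamma\pi P$, we have $\pi P\le\pi/\gamma$. Thus $(\mathsf E|d|^2)^{1/2}\le\sqrt{\gamma\mathcal E_i}+G\epsilon$. Apply $(p+q)^2\le(1+s)p^2+(1+1/s)q^2$ with $s=(1-\gamma)/2$ to get

$$\mathsf E|d|^2\le\frac{1+\gamma}2\,\mathcal E_i+\frac{3G^2\epsilon^2}{1-\gamma}.\tag{6}$$

*A potential inequality.* Fix $\|\mathbf z\|\le C$. Let $e^\circ=\nabla J_{\mathbf z}-\nabla J^*$ and $\eta=\sup|e^\circ|$. The residual used in the update is $r=e(x)-d$. Projection does not increase the distance to $\mathbf z$, so

$$2K^2\big(\|\mathbf z_{i+1}-\mathbf z\|^2-\|\mathbf z_i-\mathbf z\|^2\big)\le-2\big(e(x)-e^\circ(x)\big)^\top r+\tfrac12|r|^2\le-|e(x)|^2+|d|^2+2\eta^2 .$$

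The last step uses $2e^\top r=|e|^2+|r|^2-|d|^2$ and $2e^{\circ\top}r\le2\eta^2+\frac12|r|^2$. Take expectations, apply (6), and sum over $i$:

$$\frac1N\sum_{i=1}^N\mathsf E\,\mathcal E_i\le\frac4{1-\gamma}\Big(\eta^2+\frac{K^2\|\mathbf z\|^2}N\Big)+\frac{6G^2\epsilon^2}{(1-\gamma)^2}.\tag{7}$$

*From gradients to policies.* In Lemma 1 we have $|\theta|^2\le\alpha^2b^2\,\mathsf E_\omega|e(F(x,u,\omega))|^2$. Also $\alpha\le\gamma$, since $L\ge1$. By (1) and Lemma 1(a),

$$\mathcal L(\mu_{\mathbf z_i})\le\frac1\rho\sum_{t\ge0}\alpha^t\big(\alpha^2b^2\,\mathsf E|e(x_{t+1})|^2+\epsilon^2\big)\le\frac{b^2\mathcal E_i+\epsilon^2}{\rho(1-\gamma)}.$$

Averaging over $i$ and applying (7) completes the proof. ■

## 4. Sharpness of the Threshold

**Theorem 2.** *Fix $\alpha\in(0,1)$ and $\gamma_0>1$. There is $c>0$ such that, for all large $n$, there exist a feature map and a family of problems with the following properties. The problems have $m=n$ and share their initial state and their deterministic linear dynamics.*

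1. *Assumption 1 holds, and $\Lambda,b,1/\rho,\bar g,K,K'$ are at most $1/c$.*
2. *In each problem, $J^*=J_{\mathbf z}$ for some $\|\mathbf z\|\le1/c$, and $\alpha L(\infty)\le\gamma_0$.*
3. *Consider any randomized algorithm that knows the family and evaluates $(g,\nabla g)$ at no more than $e^{cn}$ points before choosing its first action. Its expected loss is at least $c$ on some member of the family.*

The construction uses the two roots of a scalar Riccati equation. On the region an algorithm can see, both the zero function and a concave quadratic in a hidden direction solve the Bellman equation. The second root is compatible with $\alpha L$ just above $1$. Hiding a direction among nearly orthogonal vectors is a standard device (e.g., Du et al., 2020).

**Proof.** Set

$$a=\frac1{\gamma_0},\quad\rho=\alpha a^2,\quad p=\frac{1-\rho}\alpha,\quad R=\frac1{1-a},\quad\sigma=\alpha a,\quad\beta=\frac\sigma{2R}.$$

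Let $\mathcal X$ be the open ball of radius $R$ and $\mathcal U$ the closed unit ball. The dynamics are $x'=ax+u$, and the initial state is $x_0=(R/2,0,\dots,0)$.

*Directions.* Hoeffding's inequality for random sign vectors gives $\lfloor e^{(n-1)\beta^4/4}\rfloor$ unit vectors $\tilde v\in\mathbb R^{n-1}$ whose pairwise inner products are at most $\beta^2$ in absolute value. Let $\mathcal V$ consist of the unit vectors $v=(\beta,\sqrt{1-\beta^2}\,\tilde v)$. Each has $v^\top x_0=\sigma/4$. Distinct members satisfy $|v^\top v'|\le2\beta^2$ and $|v-v'|\ge1$.

Suppose $k$ members satisfy $|v^\top x|\ge\sigma$ at a point $x\in\mathcal X$. Their Gram matrix has norm at most $1+2\beta^2k$, so $k\sigma^2\le R^2(1+2\beta^2k)$. Hence

$$k\le k_0\triangleq2R^2/\sigma^2.\tag{8}$$

*Costs.* Define

$$\varphi(s)=\tfrac12(|s|-1)_+^2,\qquad j(s)=-\tfrac p2s^2+p\,\varphi(s),\qquad h(s)=\min_{w\in\mathbb R}\ \tfrac12w^2+\alpha j(s+w).$$

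The derivative $j'$ is bounded by $p$ and is $p$-Lipschitz. So the problem defining $h$ is $\rho$-strongly convex, its minimizer satisfies $|w|\le\alpha p<1$, and $h'$ is Lipschitz. The problem indexed by $v$ has cost

$$g_v(x,u)=q_v(x)+\tfrac12|u|^2,\qquad q_v(x)\triangleq j(v^\top x)-h(a\,v^\top x).$$

The bounded function $j(v^\top x)$ solves its Bellman equation, with minimizer $u=wv$. It is therefore $J^*$, and Assumption 1 holds with constants independent of $n$.

For $|s|\le\rho$, the minimizer defining $h(s)$ satisfies $s+w=s/\rho$, and $h(s)=-(1-\rho)s^2/(2\rho)$. Hence $h(as)=-ps^2/2=j(s)$ for $|s|\le\sigma$. Consequently

$$q_v(x)=0\ \text{ whenever }|v^\top x|\le\sigma,\qquad\mu^0(x_0)=\tfrac14(1-\rho)\,v.\tag{9}$$

*Expansion.* Fix any $\theta$. The action $u=\mu^\theta(x)$ is the projection onto $\mathcal U$ of $-\theta-\alpha\nabla J^*(y)$, where $y=ax+u$. Comparing two states gives $|\Delta u|\le\alpha p|\Delta y|$, and so

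$$|\Delta y|\le a|\Delta x|+(1-\rho)|\Delta y| .$$

Thus $L(\infty)\le a/\rho=\gamma_0/\alpha$.

*Architecture.* Take $\Phi(x)=\big(x\otimes x,\ (\varphi(v^\top x))_{v\in\mathcal V}\big)$. In problem $v$ we have $J^*=J_{\mathbf z}$ for $\mathbf z=(-\frac p2v\otimes v,\ p\,\mathbf e_v)$, where $\mathbf e_v$ is a coordinate vector. Its norm is at most $2p$. By (8), at most $k_0$ coordinates of the second block have a nonzero first or second derivative at any point. So we may take $K^2=(4+k_0)R^2$ and $K'^2=4+k_0$.

*Queries.* Fix the algorithm's random seed, and answer its $N$ queries as if $q_v\equiv0$. By (8) and (9), these answers are correct for all but $k_0N$ members of $\mathcal V$. The algorithm takes the same first action in all the remaining problems.

By (9), that action is at distance at least $(1-\rho)/8$ from the optimal action in all but one of them. By (1) and strong convexity, the loss is then at least $\rho(1-\rho)^2/128$. For uniformly random $v$, this happens with probability at least $1-(k_0N+1)/|\mathcal V|$. Averaging over the seed and choosing $c$ small proves the theorem. ■

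In these problems, the second state of an optimal trajectory reveals $v$. The idealized sampler therefore supplies information that otherwise takes exponentially many queries to obtain.

## 5. Beyond Contraction

Condition (3) restricts every period, in one fixed norm. Many well-controlled systems amplify perturbations for a while before damping them. Over a finite horizon, it is enough to bound the total amplification.

### 5.1. The Guarantee

Consider stages $t=0,\dots,T-1$, with $\alpha=1$, $\mathcal X=\mathbb R^n$ and $J_T^*=0$. The data may depend on $t$. The architecture is $J_{t,\mathbf z}=\langle\mathbf z,\Phi_t\rangle$, with $\Phi_T=0$. Identity (1) and Lemma 1 hold stage by stage.

**Assumption 2.** Assumption 1 holds at every stage, with $b\le\Lambda$ and $1/\rho\le\Lambda$. In addition:

1. The function $W_t^*(x,u)\triangleq\mathsf EJ^*_{t+1}(F_t(x,u,\omega))$ has a $\Lambda$-Lipschitz Hessian on $\mathbb R^{n+m}$.
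2. There is a *sensitivity* $\Gamma\ge1$ with the following property. Let $(\theta_k,w_k)$ be non-anticipative, possibly randomized disturbances with $|\theta_k|\le\Theta$ and $|w_k|\le\operatorname{diam}\mathcal U$. Let $(x_k)$ and $(y_k)$ both solve
$$x_{k+1}=F_k^{\theta_k}(x_k,\omega_k)+B_k(\omega_k)w_k,\tag{10}$$
with the same noise and disturbances, from given states at some stage $t$. Then $\mathsf E|x_k-y_k|^2\le\Gamma^2|x_t-y_t|^2$ for all $k\ge t$.

Define $\Xi\triangleq2600\,G^2\Lambda^5\Gamma^2T^3$.

**Theorem 3.** *Suppose Assumption 2 holds, and let $0<\eta\le1/\big(8(n+m)^{3/2}\,\Xi^2\big)$. Suppose that some $\|\mathbf z^\circ\|\le C$ satisfies $|\nabla J_t^*(x)-\nabla J_{t,\mathbf z^\circ}(x)|\le\eta$ for all $t$ and $x$. Then, with probability at least $1-\delta$, the procedure below returns a policy with*

$$\mathcal L(\mu)\le\Xi\,\eta^2 .$$

*Its running time is polynomial in $n,m,T,\Gamma,\Lambda,\bar g,K,K',C,1/\eta$ and $1/\delta$.*

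In particular, under exact representation any accuracy is reached in polynomial time. The approximation factor $\Xi$ involves neither the state dimension nor the dimension of the architecture.

### 5.2. The Procedure

The *residual* of a greedy step $(t,x,u,\tau)$ is $r\triangleq\nabla J_{t,\mathbf z}(x)-\tau$. The step is *flagged* if $|r|>\kappa\triangleq24G\Lambda\eta$. A *batch* consists of $M$ independent runs of $\mu_{\mathbf z}$ to the horizon. Given a linear map $A$ on $\mathcal H$ and a label $\ell$, an *update with $(A,\ell)$* is

$$\mathbf z\leftarrow\Pi_C\Big[\mathbf z-\frac{A^*(A\mathbf z-\ell)}{8\Lambda^2K^2}\Big].$$

Set $\mathbf z=0$ and $h=(\Xi\eta^2)^{1/3}$, and proceed as follows.

1. Run a batch from $\nu$. If no step is flagged, return $\mu_{\mathbf z}$. Otherwise let $(t,x,u,\tau)$ be a flagged step.
2. For each of the $2(n+m)$ points $(x',u')=(x,u)\pm h\mathbf e_j$, run a batch from stage $t+1$, with initial states distributed as $F_t(x',u',\omega)$. If some step is flagged, replace $(t,x,u,\tau)$ by it and repeat Step 2.
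3. Let $\ell\in\mathbb R^{n+m}$ be the vector of central difference quotients of the average batch costs. Let $A\mathbf z$ be the average of $\nabla_{(x,u)}J_{t+1,\mathbf z}(F_t(x,u,\omega))$ over $M$ fresh draws of $\omega$.
4. If $|A\mathbf z-\ell|>8\Lambda\eta$, update with $(A,\ell)$. Otherwise update with $(D\Phi_t(x)^*,\tau)$. Go to Step 1.

The procedure aborts if it makes more than $K^2C^2/(4\eta^2)$ updates.

Moving to a later stage until rollouts can be trusted is an idea used by Li et al. (2021), Mhammedi et al. (2024) and Foster et al. (2025). The last of these also exploits second-order accuracy. Their tests rely on finite dimension or coverability. Ours rests on the next lemma: small residuals along a policy's own trajectories certify that it is globally near-optimal.

### 5.3. Proof of Theorem 3

**Lemma 2.** *Let $\|\mathbf z\|\le C$, and run $\mu_{\mathbf z}$ from a random state at some stage. If $\mathsf E|r_k|^2\le\sigma^2$ at every stage of the run, then its expected cost exceeds the optimal one by at most*

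$$\frac T{2\rho}\big(b\,\Gamma T(\sigma+G\epsilon)+\epsilon\big)^2 .$$

**Proof.** Write $e_k=\nabla J_{k,\mathbf z}(x_k)-\nabla J_k^*(x_k)$, so that $e_T=0$. Let $\theta_k$ and $\psi_k$ be as in Lemma 1. Part (b) of that lemma says

$$\nabla\psi_k(x_k)=e_k-\tilde r_k,\qquad\text{where }|\tilde r_k-r_k|\le G\chi_k .$$

Fix a stage $t$ of the run and condition on $x_t$. Fix a unit vector $d$ and a number $\lambda>0$. Let the $s_k$ be uniform on $[0,1]$, independent of each other and of the run. Define

$$\Delta_t=\lambda d,\qquad\Delta_{k+1}=F_k^{s_k\theta_k}(x_k+\Delta_k,\omega_k)-F_k^{s_k\theta_k}(x_k,\omega_k).$$

Both $(x_k)$ and $(x_k+\Delta_k)$ solve (10), with prices $s_k\theta_k$ and disturbances $w_k=u_k-\mu_k^{s_k\theta_k}(x_k)$. Hence $\mathsf E|\Delta_k|^2\le\Gamma^2\lambda^2$.

Averaging over $(s_k,\omega_k)$ and using the definition of $\psi_k$, we obtain, as $\lambda\to0$,

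$$\mathsf E[e_{k+1}^\top\Delta_{k+1}]=\mathsf E\big[\psi_k(x_k+\Delta_k)-\psi_k(x_k)\big]=\mathsf E\big[(e_k-\tilde r_k)^\top\Delta_k\big]+o(\lambda).$$

The second equality holds by dominated convergence. Indeed, $x_k$ and $\psi_k$ do not depend on $\lambda$, and (2) gives deterministic bounds on $|\Delta_k|/\lambda$ and on the Lipschitz constant of $\psi_k$.

Sum over $k\ge t$, apply the Cauchy–Schwarz inequality, divide by $\lambda$, and let $\lambda\to0$. Since $d$ was arbitrary,

$$|e_t|\le\Gamma\sum_{k=t}^{T-1}\big(\mathsf E[\,|\tilde r_k|^2\mid x_t]\big)^{1/2}.$$

Removing the conditioning gives $(\mathsf E|e_t|^2)^{1/2}\le\Gamma T(\sigma+G\epsilon)$ at every stage. Since $\mathsf E|\theta_k|^2\le b^2\,\mathsf E|e_{k+1}|^2$, the claim follows from (1) and Lemma 1(a). ■

**Proof of Theorem 3.** Each repetition of Step 2 strictly increases $t$. So the total number of batches is polynomially bounded, independently of $M$ and $\epsilon$.

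Every residual satisfies $|r|\le R+\chi$, where $R\triangleq\bar g+(1+\Lambda)KC$. Let $p_0=(\kappa/2R)^2$. Choose $M$ polynomially large, and then $\epsilon\le\eta$ inverse-polynomially small. Conditionally on the past, each batch is i.i.d. and has bounded costs. By Chebyshev's inequality and a union bound, the following all hold with probability at least $1-\delta$:

- Every batch whose runs contain a flag with probability above $p_0$ does contain one.
- Every average batch cost is within $\Xi\eta^2$ of its mean.
- In every execution of Step 3, both $A\mathbf z$ and $A\mathbf z^\circ$ are within $\Lambda\eta$ of their means.
- Every greedy step performed has $\chi\le\eta$.

We work on this event.

*Unflagged batches are near-optimal.* If a batch contains no flag, its flag probability is at most $p_0$. So the law of its runs satisfies

$$(\mathsf E|r_k|^2)^{1/2}\le\sigma\triangleq\kappa+R\sqrt{p_0}+\epsilon,$$

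and $\sigma+G\epsilon\le2\kappa$. By Lemma 2, the excess cost is at most $\frac12\Lambda T(3\Lambda\Gamma T\kappa)^2\le\Xi\eta^2$. In particular, a policy returned in Step 1 satisfies the theorem. It remains to bound the number of updates.

*Labels are accurate.* In Step 3, each average batch cost minus $W_t^*(x',u')$ lies in $[-\Xi\eta^2,\,2\Xi\eta^2]$. By Taylor's theorem, each coordinate of $\ell-\nabla W_t^*(x,u)$ has magnitude at most

$$\frac{\Lambda h^2}6+\frac{3\Xi\eta^2}{2h}\le2\Lambda h^2 .$$

By the hypothesis on $\eta$,

$$|\ell-\nabla W_t^*(x,u)|\le2\Lambda\sqrt{n+m}\,(\Xi\eta^2)^{2/3}\le\Lambda\eta.\tag{11}$$

The exponent $4/3>1$ on $\eta$ is what prevents errors from compounding across stages.

*Every update makes progress.* We claim that the pair $(A,\ell)$ used in any update satisfies

$$\|A\|\le2\Lambda K,\qquad|A\mathbf z-\ell|\ge8\Lambda\eta,\qquad|A\mathbf z^\circ-\ell|\le\tfrac12|A\mathbf z-\ell|.\tag{12}$$

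The first bound holds because the Jacobian of $F_t$ in $(x,u)$ has norm at most $2\Lambda$.

In the first case of Step 4, the mean of $A\mathbf z^\circ$ is within $2\Lambda\eta$ of $\nabla W_t^*(x,u)$. With (11), this gives $|A\mathbf z^\circ-\ell|\le4\Lambda\eta$, and (12) follows.

In the second case, (11) gives $|\nabla Q_{t,\mathbf z}(x,u)-\nabla Q_t^*(x,u)|\le10\Lambda\eta$. By Lemma 1(c), $|\tau-\nabla J_t^*(x)|\le11G\Lambda\eta$. Hence

$$|\nabla J_{t,\mathbf z^\circ}(x)-\tau|\le12G\Lambda\eta=\kappa/2 .$$

The step is flagged, so (12) holds again.

Write $s=A\mathbf z-\ell$. By (12), $\langle\mathbf z-\mathbf z^\circ,A^*s\rangle\ge|s|^2/2$. The update therefore reduces $\|\mathbf z-\mathbf z^\circ\|^2$ by at least

$$\frac{|s|^2}{8\Lambda^2K^2}-\frac{4\Lambda^2K^2|s|^2}{(8\Lambda^2K^2)^2}=\frac{|s|^2}{16\Lambda^2K^2}\ge\frac{4\eta^2}{K^2}.$$

This squared distance starts at no more than $C^2$. So the procedure never aborts, and it returns in Step 1. ■

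## 6. Case Study: A Nonlinear Network

The expansion factor is a property of the solution, but it can sometimes be bounded from the data. Consider a network of $n$ nodes with $\mathcal X=\mathbb R^n$ and

$$x_{t+1}=P\phi(x_t)+u_t+\omega_t,\qquad g(x,u)=\sum_iq_i(x_i)+\frac\lambda2|u|^2 .$$

Here $\phi(x)_i=\phi_i(x_i)$ is the nonlinear output of node $i$. The routing matrix $P$ has absolute row and column sums at most $\ell$. The holding costs $q_i$ are bounded and may be nonconvex. Assume $|\phi_i'|,|q_i'|\le1$ and $|\phi_i''|,|q_i''|\le c$, where $c>0$. The noise law and the compact convex set $\mathcal U$ are arbitrary.

**Proposition 1.** *Suppose that $\sigma\triangleq1-\alpha\ell^2>0$ and $\lambda\ge4c/\big(\sigma^2(1-\alpha\ell)\big)$. Then Assumption 1 holds with $b=1$ and $\rho=\lambda/2$, and $\alpha L(\infty)\le\sqrt\alpha$.*

The proof is in Appendix B. Similar conditions on the control cost appear in the analysis of exact policy gradient iterations by Reisinger et al. (2023).

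With $\gamma=\sqrt\alpha$, the leading factor in Theorem 1 is at most $32/(\lambda(1-\alpha)^2)$. Neither this factor nor the condition on $\lambda$ depends on the size or topology of the network. Since $\ell>1$ is permitted, the uncontrolled dynamics may be expanding.

## 7. Conclusions

For smooth stochastic control, a stability property of the optimal feedback can replace samples from the optimal policy. The resulting guarantees bound the cost of the policy and require only that the optimal cost-to-go be well approximated. In the discounted case, the threshold $\alpha L=1$ separates polynomial from exponential complexity. Three questions remain open:

- **Discrete problems.** Our arguments use derivatives in the state and curvature in the action. They do not cover the discrete queueing model of Bhat et al. (2012).
- **Remaining lower bounds.** We have not settled the case $\alpha L=1$, nor shown that the dependence on $\Gamma$ in Theorem 3 is necessary.
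- **Transient growth over an infinite horizon.** The procedure of Section 5 relies on a final stage. We do not know a stationary analogue that requires only $J^*$ to be represented.

## A. Implementing the Greedy Step

The argument is standard (Ghadimi et al., 2016). The function $h=Q_{\mathbf z}(x,\cdot)$ has a $\beta$-Lipschitz gradient, where $\beta=\Lambda+b^2K'C$. Its values on $\mathcal U$ differ by at most $D=(2+bKC)\bar g$.

Starting anywhere in $\mathcal U$, take $S$ steps

$$u_{j+1}=\Pi_{\mathcal U}\Big[u_j-\frac{\nabla h(u_j)+\xi_j}{2\beta}\Big].$$

Each gradient is estimated from $S$ fresh noise samples, so its error satisfies $\mathsf E|\xi_j|^2\le(bKC)^2/S$.

Let $\Delta_j=u_{j+1}-u_j$. The optimality condition of the projection shows that $u_{j+1}$ satisfies the inequality in (4) with

$$\zeta=\nabla h(u_j)+\xi_j+2\beta\Delta_j-\nabla h(u_{j+1}),\qquad|\zeta|\le3\beta|\Delta_j|+|\xi_j| .$$

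The same condition and the smoothness of $h$ give

$$h(u_{j+1})\le h(u_j)-\beta|\Delta_j|^2+\frac{|\xi_j|^2}{2\beta}.$$

Return $u=u_{j+1}$ for a uniformly random $j$. Summing the last display shows that $\mathsf E|\zeta|^2\le\big(18\beta D+11(bKC)^2\big)/S$. Estimating $\tau$ from $S$ further samples gives $\mathsf E|\zeta'|^2\le(\Lambda KC)^2/S$. Thus tolerance $\epsilon$ is reached with $S$ polynomial in the constants and $1/\epsilon$, with no explicit dependence on $n$ or $m$.

## B. Proof of Proposition 1

Note that $\alpha\ell<1$ and $\|P\|\le\ell$. Put $g_0=1/(1-\alpha\ell)$ and $p=2cg_0/\sigma$, so that $p/\lambda\le\sigma/2$. Let $\mathcal J$ be the set of bounded differentiable functions with $|\partial_iJ|\le g_0$ for all $i$ and with $p$-Lipschitz gradient. This set contains $0$ and is closed under uniform limits. We show that the Bellman operator $\mathcal T$ preserves it.

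Let $J\in\mathcal J$, and let $\bar J=\mathsf EJ(\cdot+\omega)$, which also lies in $\mathcal J$. For any $s,\theta\in\mathbb R^n$, the function

$$u\mapsto\tfrac\lambda2|u|^2+\theta^\top u+\alpha\bar J(s+u)$$

is $(\lambda/2)$-strongly convex. Its minimizer satisfies $u=\Pi_{\mathcal U}[-(\theta+\alpha\nabla\bar J(y))/\lambda]$, where $y=s+u$. Comparing two values of $s$ gives $|\Delta u|\le(\sigma/2)|\Delta y|$. So, with $s=P\phi(x)$,

$$|\Delta y|\le\frac{\ell}{1-\sigma/2}\,|\Delta x|.\tag{13}$$

For $\theta=0$, the envelope theorem gives

$$\partial_i(\mathcal TJ)(x)=q_i'(x_i)+\alpha\,\phi_i'(x_i)\big(P^\top\nabla\bar J(y)\big)_i .$$

Hence $|\partial_i\mathcal TJ|\le1+\alpha\ell g_0=g_0$. By (13) and the inequality $1-\sigma\le(1-\sigma/2)^2$, the Lipschitz constant of $\nabla\mathcal TJ$ is at most

$$c(1+\alpha\ell g_0)+\frac{\alpha\ell^2p}{1-\sigma/2}\le\frac{\sigma p}2+\Big(1-\frac\sigma2\Big)p=p .$$

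So $\mathcal TJ\in\mathcal J$, and value iteration shows that $J^*\in\mathcal J$. This gives Assumption 1.

Finally, apply (13) with $J=J^*$ and arbitrary $\theta$. It yields $L(\infty)\le\max\{1,\ \ell/(1-\sigma/2)\}$. Therefore $\alpha L(\infty)^2\le1$, and so $\alpha L(\infty)\le\sqrt\alpha$. ■
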